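# Relearning Auxiliary Objectives Without Reward: Random Local Search on Needle and Jump Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the EA+RL method an agent selects the objective to be optimized next, using feedback from the target objective only. Antipov and Buzdalova analysed one Q-learning agent with two auxiliary objectives on JUMP and asked whether the method can relearn the helpful objective many times. We study this question for random local search on $n$ bits, arbitrary agents, and $m$ unknown auxiliary objectives that depend only on the number of one-bits.**

**Suppose that the way to the optimum consists of $k$ phases, each with a helpful objective. On NEEDLE, exponential dependence on $k$ begins exactly at four auxiliary objectives. The optimal worst-case expected runtime is $O(kn\log n)$ for $m=2$ and at most $k^{O(\sqrt k)}n\log n$ for $m=3$. For $m\ge4$ it is $m^{\Theta(k)}n$ up to a factor $\log n$, provided that $k$ and $n/(mk^3\log m)$ are large enough.**

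**On JUMP with gap $\ell\le(n-3)/2$, an agent can learn from the time it takes to fall back to the local optimum. This gives a runtime polynomial in $n$ and $m$ for any number of phases, provided that no auxiliary objective turns from increasing to constant on the last plateau. For $\ell\le\sqrt n/2$ we need neither phases nor this proviso: the expected runtime of a single agent is polynomial in $n$, $m$ and that of any agent designed for the given objectives.**

## I. INTRODUCTION

Auxiliary objectives can lead a search heuristic across plateaus and out of local optima [11], [13]. An objective that helps in one part of the search space may be useless in another, so the objective has to be switched during the run. The switching can follow a random or fixed schedule [11], [14], or it can be learned, as in the EA+RL method [8].

### A. EA+RL and Changing Helpfulness

In EA+RL a reinforcement learning agent chooses one objective per iteration. Its states and rewards are usually computed from the target value.

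Antipov and Buzdalova [3] analysed random local search (RLS) with Q-learning on JUMP, with one auxiliary objective for each of the two plateaus. With restarts they obtained the bound $O(n^2\log n/\ell)$. They observed that their agent succeeds when it happens to prefer the right objective before that objective becomes helpful, and they left open whether EA+RL can relearn several times.

Petrova and Buzdalova [15] analysed a variant that preserves the best solution, on XDIVK with non-stationary objectives. The closest later work is by Bendahi, Fradin and Lerasle [6]. They obtained $\Theta(n^2/\ell^2+n\log n)$ on JUMP with slightly extended versions of the same two objectives. Their agent receives extra information, namely the changes of the selected auxiliary objective.

Each of these results concerns a particular agent and particular objectives. None determines what can be achieved with feedback from the target alone.

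### B. Research Questions

Relearning is hardest when the helpful objective changes inside a plateau of the target, since no reward announces the change. We ask two questions:

1. What is the cost of $k$ such phases for the best possible agent, if the target gives no information at all?
2. Can an agent do better when the plateau borders on an informative region, as it does in JUMP?

### C. Selecting Objectives on NEEDLE and JUMP

The first question concerns NEEDLE, the limiting case of JUMP that was set aside in [3]. Theorem 1 shows that the cost is at most linear in $k$ for two auxiliary objectives and subexponential for three. From four objectives on it is exponential, once $k$ is large and $n\ge Cmk^3\log m$. The lower bound holds for every agent and uses only objectives of the type considered in [3].

The answer to the second question is positive. The reward inside the plateau of JUMP is zero, but the time needed to return to the local optimum reveals how far the individual has advanced. For $\ell\le(n-3)/2$, Theorem 2 uses this to solve in polynomial time a class that contains all our hard instances. For $\ell\le\sqrt n/2$, Theorem 3 shows that ignorance of the auxiliary objectives costs only a polynomial, whatever functions of the number of one-bits they are.

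Several of our tools have earlier relatives. A schedule for NEEDLE is a universal traversal sequence [1] for a family of order-preserving automata; for a single known automaton of this kind, see [2]. The construction for three objectives resembles Bing's crooked chains [7]. Theorem 3 follows the planned exploration idea of Kearns and Singh [12].

Our lower bound uses collision-free scheduling of two walks, known from Winkler's clairvoyant demon problem [9], [10], [5]. The version of that problem which allows backward moves also has its threshold at four vertices [4], [16]. Those works treat two random walks, whereas we need exponentially many walks of which every two can be scheduled. We construct them explicitly and use no theorem from these papers.

Section II defines the model. Sections III and IV treat NEEDLE and JUMP, and Section V lists what remains open.

## II. PROBLEM STATEMENT

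### A. Algorithm Description

There is a target $f_0$ and there are auxiliary objectives $f_1,\dots,f_m$ on $\{0,1\}^n$. We call $(f_1,\dots,f_m)$ the *instance*.

**Algorithm 1** RLS controlled by an agent

> $x\leftarrow 0^n$
> **while** $x\ne1^n$ **do**
> &emsp;the agent selects $a\in\{0,1,\dots,m\}$
> &emsp;$y\leftarrow x$ with one uniformly chosen bit flipped
> &emsp;**if** $f_a(y)\ge f_a(x)$ **then** $x\leftarrow y$
> &emsp;the agent observes $f_0(x)$
> **end while**

An *agent* is any randomized rule that chooses $a$ from its past choices and observations. It knows $n$, $m$ and $f_0$. This includes all fixed schedules and all learning algorithms whose states and rewards are computed from target values. The *runtime* is the number of iterations. Computations of the agent are not counted.

### B. Definition of Objectives

The *level* of an individual is its number of one-bits. All objectives in this paper depend only on the level, and we write $f(i)$ for the value at level $i$. The target is

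$$\mathrm{JUMP}_\ell(i)=\begin{cases}i,&\ell<i<n-\ell\ \text{ or }\ i=n,\\0,&\text{otherwise,}\end{cases}$$

where $\ell\ge1$. For $2\ell\ge n-1$ it vanishes everywhere except at the optimum and is called NEEDLE.

An objective $f$ is *helpful at level* $i<n$ if $f(i-1)<f(i)<f(i+1)$, where the first inequality is omitted for $i=0$.

An instance *has $k$ phases* if there are levels $0=b_0<\dots<b_k=n$ and a word $w=w_1\dots w_k$ over $\{1,\dots,m\}$ such that $f_{w_j}$ is helpful at all levels $b_{j-1},\dots,b_j-1$. We call $w$ a *phase word* of the instance. After merging phases we may assume that $w$ is *reduced*, that is, it has no two equal neighbouring letters.

The *bridge* over a set $B$ of levels equals $i$ for $i\in B$ and $0$ otherwise. It is helpful at $i$ whenever $i,i+1\in B$. The objectives LEFTBRIDGE and RIGHTBRIDGE of [3] are the bridges over $[0,\ell]$ and $[n-\ell,n]$.

## III. RUNTIME ANALYSIS ON NEEDLE

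Let $T_m(n,k)$ be the infimum, over all agents, of the worst expected runtime on NEEDLE over all instances with $m$ auxiliary objectives and at most $k$ phases. The agent may depend on $k$.

**Theorem 1** (Threshold at four objectives)**.** *Let $2\le k\le n$.*

1. *$T_2(n,k)=O(kn\log n)$.*
2. *$T_3(n,k)\le k^{O(\sqrt k)}\,n\log n$.*
3. *There are absolute constants $c,C>0$ such that for all $m\ge4$, $k\ge C$ and $n\ge Cmk^3\log m$,*
$$m^{ck}\,n\le T_m(n,k)\le m^{Ck}\,n\log n .$$
*The lower bound holds even if all auxiliary objectives are bridges.*

We first translate schedules into words and prove the upper bounds. Then we construct a hard family of words and translate it back into objectives.

### A. Schedules as Words

A word $u$ *reads* a word $w$ *during* $[s,t]$ if there are positions $j_s,\dots,j_t$ of $w$ with

$$j_s=1,\qquad j_t=|w|,\qquad w_{j_r}=u_r\ \ (s\le r\le t),\qquad j_{r+1}\le j_r+1\ \ (s\le r<t).$$

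Thus a reading advances by at most one position at a time, and it may jump back. We say that $u$ *reads* $w$ if it does so during some interval.

**Lemma 1** (Reading suffices)**.** *Let a word $u$ of length $L$ read a phase word of the instance, and let $\tau=\lceil n\ln(2nL)\rceil$. The agent that passes through $u$ repeatedly, selecting each letter for $\tau$ iterations, has expected runtime at most $2L\tau$.*

*Proof:* Suppose that the level is at least $b_{j-1}$ and that $w_j$ is selected $\tau$ times. Below $b_j$ the algorithm accepts exactly the flips of zero-bits, and it rejects the step from $b_j$ to $b_j-1$. Hence the final level is at least $b_j$ unless some bit is never chosen. This has probability at most $ne^{-\tau/n}\le1/(2L)$.

Follow a reading. If none of these failures occurs, then by induction the level after the letter $u_r$ is at least $b_{j_r}$, because $b_{j_r}\ge b_{j_{r+1}-1}$. So every pass reaches level $n$ with probability at least $1/2$, from any starting level. ∎

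The word $1212\dots$ of length $k+1$ reads every reduced word of length at most $k$ over two letters. This proves part 1 of Theorem 1. The concatenation of all $m^k$ words of length $k$ gives the upper bound in part 3.

### B. Three Objectives: A Subexponential Schedule

Part 2 follows from Lemma 1 and the next lemma.

**Lemma 2** (Three letters)**.** *There is a word of length $k^{O(\sqrt k)}$ that reads every reduced word of length at most $k$ over three letters.*

*Proof:* A reduced word $w$ with $2\le|w|\le k$ is a walk on a triangle. Split its steps into maximal *blocks* of steps along the same edge. Consecutive blocks share one position of $w$. Let $\partial w$ be the sequence of the edges of the blocks. If each edge is named by the opposite vertex, then $\partial w$ is again a reduced word over the same three letters.

Call $j$ a *turn* of $w$ if $w_{j-1}=w_{j+1}$. Then

$$|\partial w|=|w|-1-(\text{number of turns of }w).\tag{1}$$

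For a word $u$ define $\Lambda u$ as follows. Merge equal neighbouring letters of $u$ and regard the remaining letters as edges $e_1,e_2,\dots$. Replace $e_r$ by a *piece* of $k+1$ or $k+2$ letters that alternates between the endpoints of $e_r$. The piece starts with the vertex shared with $e_{r-1}$ and ends with the vertex shared with $e_{r+1}$, whenever these edges exist. Then $|\Lambda u|\le(k+2)|u|$.

We claim that if $u$ reads $\partial w$, then $\Lambda u$ reads $w$.

Merging preserves the reading. Indeed, if $u_r=u_{r+1}$ inside the reading interval, then $j_{r+1}\le j_r$ because $\partial w$ is reduced, so the second letter can be dropped. Let $e_s,\dots,e_t$ therefore read $\partial w$ at positions $j_s,\dots,j_t$.

We read $w$ inside block $j_r$ during piece $r$. After entering the block, we advance to its last position and then alternate between its last two positions. The piece is long enough for this, since a block has at most $k-1$ steps. Piece $s$ enters the first block at position 1, on its first or second letter.

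Piece $r$ ends, and piece $r+1$ starts, with the common vertex $x$ of $e_r$ and $e_{r+1}$. There are two cases.

- If $j_{r+1}=j_r+1$, then $x$ is the letter at the position shared by the two blocks. We are at this position, and we stay there.
- Otherwise $j_{r+1}<j_r$, and we jump back to an occurrence of $x$ in block $j_{r+1}$.

During piece $t$ we reach the end of $w$, which proves the claim.

Let $\rho=\lceil\sqrt k\rceil$, and let $U$ be the concatenation of all reduced words of length at most $k$ with fewer than $\rho$ turns. Such a word is determined by its length, its first two letters and its turns, so $|U|\le6k^{\rho+1}$.

Given $w$, apply $\partial$ as long as the current word has at least $\rho$ turns. By (1) this stops after some number $i\le\rho$ of applications. Then $U$ reads $\partial^iw$, so $\Lambda^iU$ reads $w$. The concatenation of $U,\Lambda U,\dots,\Lambda^\rho U$ is the required word. ∎

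### C. Words That Cannot Be Read Together

A *passing* for a pair of words $(v,w)$ is a path of cells $(i,j)$, with $1\le i\le|v|$ and $1\le j\le|w|$, such that:

- the first cell has $i=1$ and the last cell has $j=1$;
- each step either increases $i$ by one or decreases $j$ by one;
- $v_i\ne w_j$ in every cell.

In other words, one token walks forward along $v$, another walks backward along $w$, and they never stand on the same letter. The *delay* of a passing is the largest number of consecutive steps of one token. A set of reduced words is *separated* if every ordered pair of different words in it has a passing.

**Lemma 3** (Barrier)**.** *If $(v,w)$ has a passing, then no word reads both $v$ and $w$ during the same interval. Consequently, a word of length $L$ reads at most $L^2$ words of a separated set.*

*Proof:* Call a cell $(i,j)$ *low* if some cell $(i',j')$ of the passing has $i'\ge i$ and $j'\ge j$. We first show that if $(i,j)$ is low and not on the passing, then $(i+1,j+1)$ is low.

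The cells of the passing with $i'\ge i$ and $j'\ge j$ form a nonempty subpath. Its first cell has $i'=i$. Its last cell has $j'=j$, and hence $i'>i$. So the subpath contains a step from some $(i,j')$ to $(i+1,j')$. Here $j'>j$, since $(i,j)$ is not on the passing. Thus $(i+1,j+1)$ is low.

Now suppose that $v$ and $w$ are read during $[s,t]$, at positions $i_r$ and $j_r$. No cell $(i_r,j_r)$ is on the passing, because $v_{i_r}=w_{j_r}$. The cell $(1,1)$ is low, so by induction every $(i_r+1,j_r+1)$ is low. For $r=t$ this is the cell $(|v|+1,|w|+1)$, a contradiction.

The second statement holds because there are at most $L^2$ intervals. ∎

### D. A Separated Set over a Large Alphabet

**Lemma 4** (Large alphabet)**.** *For all $q\ge2$ and $N\ge1$ there is a separated set of $q^N$ words of length $5N+256$ over $1024q$ letters, with passings of delay at most $192$.*

*Proof:* If $i\ge1$ is an odd multiple of $2^r$, put $\sigma_i=\lfloor i/4^r\rfloor\bmod4$. For $\gamma\in\{1,\dots,q\}^N$, extended by $\gamma_i=1$ for $i>N$, consider the word with letters

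$$(i\bmod256,\ \sigma_i,\ \gamma_i),\qquad1\le i\le5N+256 .$$

It is reduced because of the first component. Take two such words whose third components differ at a position $y\le N$. Along a passing the difference $d=i-j$ grows by one per step. The letters differ automatically unless $256\mid d$, so we first choose a cell for each such $d$.

Fix $h\ge4$ with $4^h\ge4N$, and let $\varphi_{h+1}(d)=y+d/2$ on $[-4^h,4^h]$. For $r=h,h-1,\dots,4$ define $\varphi_r$ at the multiples $d$ of $4^r$:

- if $4^{r+1}\mid d$, keep the value $\varphi_{r+1}(d)$;
- otherwise round $\varphi_{r+1}(d)$ to a nearest odd multiple of $2^r$.

Between these points interpolate linearly. A rounding moves a value by at most $2^r$, so stage $r$ changes each slope by at most $2\cdot2^r/4^r$. Since $\sum_{r\ge4}2^{1-r}=1/4$, all slopes of $\varphi=\varphi_4$ lie in $[1/4,3/4]$.

For the multiples $d$ of 256 let $P_d=(\varphi(d),\varphi(d)-d)$. These cells have integer coordinates, and $P_0=(y,y)$. From $P_d$ to $P_{d+256}$ the first coordinate grows and the second falls, each by an amount between 64 and 192. Join the two cells by changing first $i$ and then $j$. The resulting path has delay at most 192.

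If $d\le-4N$, the first coordinate of $P_d$ is at most $0$. If $d\ge4N$, its second coordinate is at most $0$. Keep only the part of the path where both coordinates are positive. It starts with $i=1$ and ends with $j=1$. On it we have $|i-j|<4N+256$ and $\min(i,j)\le y$, so it stays within the two words.

It remains to compare the letters at the kept cells $P_d=(i,j)$. At $d=0$ the third components differ. For $d\ne0$ let $4^r$ be the largest power of 4 dividing $d$. By construction $i$ is an odd multiple of $2^r$. So is $j=i-d$, because $2^{r+1}\mid d$. Therefore

$$\sigma_i-\sigma_j\equiv d/4^r\not\equiv0\pmod4,$$

and the second components differ. ∎

### E. Reducing the Alphabet to Four Letters

The *line graph* of a simple graph $G$ has the edges of $G$ as its vertices. Two different edges are adjacent in it if they share an endpoint.

**Lemma 5** (Line graph)**.** *Let $F$ be a separated set of walks with at most $K$ letters in the line graph of $G$, with passings of delay at most $D$. Then there is a separated set of $|F|$ walks with at most $(D+4)K$ letters in $G$, with passings of delay at most $(D+2)^2$.*

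*Proof:* Consider a walk $e_1\dots e_p$ in $F$. Let $x_i$ be the common endpoint of $e_i$ and $e_{i+1}$, and fix any $x_0\in e_1$ and $x_p\in e_p$. Replace $e_i$ by a *block* of $D+2$ or $D+3$ steps back and forth along $e_i$, leading from $x_{i-1}$ to $x_i$. The result is a walk in $G$ with at most $(D+4)K$ letters, which we call the expansion.

We simulate a passing for $(v,w)$ on the two expansions. When the passing is at $(i,j)$, the forward token is in block $i$ and the backward token is in block $j$. These blocks use different edges. The forward token starts at position 1. The backward token starts at one of the last two positions of its block, chosen to avoid a collision.

To simulate a step of one token, let $e$ be the edge of its block.

1. If the other token stands on an endpoint of $e$, it makes one *evasive* step in its own block. Its edge differs from $e$, so it lands outside $e$.
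2. The moving token runs through the rest of its block. It stays on $e$, so there is no collision.

After the last step, the backward token finishes block 1 by the same procedure.

Within one block a token spends at most $D$ evasive steps on the steps of the original passing. It loses at most one more step to the initial placement or to the final run. So it never runs out of steps, and at least one step is left for its own run.

In particular, every evasive step is followed by a step of the other token. Consecutive steps of one token thus consist of at most $D+1$ runs and one evasive step. The new delay is at most $(D+1)(D+3)+1=(D+2)^2$.

Finally, different walks have different expansions. A word reads itself, so by Lemma 3 it has no passing with itself. ∎

**Lemma 6** (Hard family)**.** *There is a constant $c_0>0$ such that for all $m\ge4$ and all $k$ above an absolute constant, there is a separated set of at least $m^{c_0k}$ words of length at most $k$ over $m$ letters.*

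*Proof:* For $m\ge2^{22}$ apply Lemma 4 with $q=\lfloor m/1024\rfloor\ge\sqrt m$ and $N=\lfloor(k-256)/5\rfloor$.

For smaller $m$ we use only four letters. Let $G_0$ be the complete graph on four vertices and let $G_{t+1}$ be the line graph of $G_t$. The line graph of a $d$-regular graph is $(2d-2)$-regular, so $G_t$ has degree $2^t+2$. The edges at one vertex of $G_{11}$ form a clique of size 2050 in $G_{12}$.

Hence the words of Lemma 4 with $q=2$ can be regarded as walks in $G_{12}$. Twelve applications of Lemma 5 give a separated set of $2^N\ge m^{N/22}$ walks of length $O(N)$ in $G_0$. Choose $N=\Theta(k)$. ∎

### F. From Words to Objectives

An agent may switch objectives in every iteration, and it may be lucky with mutations. We show that it nevertheless has to read the phase word.

*Proof of the lower bound in Theorem 1:* Let $F$ be the set from Lemma 6, and put

$$R=3\lceil k\log_2m\rceil+6,\qquad\tau=\Big\lfloor\frac n{17k}\Big\rfloor,\qquad L=\Big\lfloor\frac{\sqrt{|F|}}2\Big\rfloor\le m^k .$$

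If $C$ is large enough, then $\tau\ge(m+1)(k+1)R$.

*The instances.* For $w\in F$ of length $p$, let $a_j=n-(p-j)R$ for $0\le j\le p$. Put $I_1=[0,a_1]$ and $I_j=[a_{j-1},a_j]$ for $j\ge2$. Let $f_x$ be the bridge over the union of all $I_j$ with $w_j=x$. This instance has phase word $w$.

*The schedule.* Fix the random bits of the agent. Before the optimum is found the agent observes only zeros, so it follows a schedule that does not depend on $w$. Split the first $L\tau$ iterations into $L$ *windows* of length $\tau$. Let $u_r\in\{0,\dots,m\}$ be a most frequent choice in window $r$. It is made at least $(k+1)R$ times there.

Call a window *good* if at most $R/3$ of its iterations start at a level at least $a_0$ and flip a zero-bit. Given the past, an iteration does so with probability at most $kR/n$. So a window fails to be good with probability at most

$$\binom{\tau}{R/3}\Big(\frac{kR}n\Big)^{R/3}\le\Big(\frac{3e\tau k}n\Big)^{R/3}\le2^{-R/3}\le\frac{m^{-k}}4 .$$

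All $L$ windows are therefore good with probability at least $3/4$.

*The invariant.* Assume that all windows are good and that $u=u_1\dots u_L$ does not read $w$. Let $J_0=0$. Let $J_r$ be the largest position $j\le J_{r-1}+1$ with $w_j=u_r$, or $0$ if there is none. Then $J_r<p$ for all $r$, since otherwise the values since the last zero would form a reading.

We prove by induction that the level after window $r$ is at most $a_{J_r}+R/3$. This holds for $r=0$. By the induction hypothesis and goodness, throughout window $r$ the level is at most

$$a_{J_{r-1}}+2R/3<a_{J_{r-1}+1}.\tag{2}$$

If $J_r=J_{r-1}+1$, this completes the step.

Otherwise the objective $u_r$ vanishes at all levels strictly between $a_{J_r}$ and $a_{J_{r-1}+1}$, so it accepts every offspring there. If the level stayed above $a_{J_r}$ during the whole window, there would be at least $(k+1)R-R/3$ downward steps and at most $R/3$ upward steps. The level would fall by more than $kR\ge n-a_0$, which is impossible. Hence at some moment it is at most $a_{J_r}$, and by goodness it ends at most $R/3$ above $a_{J_r}$. This proves the invariant.

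By (2) the level never exceeds $n-R/3\le n-2$, so the optimum is not even sampled.

*Averaging.* Choose $w\in F$ uniformly. By Lemma 3, $u$ reads $w$ with probability at most $L^2/|F|\le1/4$. So the runtime exceeds $L\tau$ with probability at least $1/2$, whatever the random bits of the agent are. For some $w\in F$ the expected runtime is therefore at least

$$L\tau/2=\Omega\big(m^{c_0k/2}\,n/k\big).$$

For large $k$ this is at least $m^{c_0k/4}n$. ∎

The argument is unchanged if the agent may also reset the individual to $0^n$. Taking $m=4$ and $k=\Theta(n^{1/3})$ gives the lower bound $2^{\Omega(n^{1/3})}$. In contrast, an agent that knows $w$ solves the same instance in expected time $O(kn\log n)$, by Lemma 1 with $u=w$.

## IV. RUNTIME ANALYSIS ON JUMP

In this section the target is $\mathrm{JUMP}_\ell$ with $1\le\ell\le(n-3)/2$. Its local optimum is at level $z=n-\ell-1$. By *the plateau* we mean the levels $z+1,\dots,n-1$.

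**Theorem 2** (Any number of phases)**.** *There is an agent whose expected runtime is polynomial in $n$ and $m$ on every instance such that, at each level $i$ of the plateau,*

1. *some auxiliary objective is helpful, and*
2. *no auxiliary objective satisfies $f(i-1)<f(i)=f(i+1)$.*

Condition 2 holds for all bridges and for all objectives without ties between neighbouring levels. So the theorem covers the instance of [3] and all instances of Section III-F.

**Theorem 3** (Arbitrary objectives)**.** *Let in addition $\ell\le\sqrt n/2$. There is a single agent with the following property. On every instance on which some agent has finite expected runtime $t$, its expected runtime is polynomial in $n$, $m$ and $t$.*

### A. Measuring the Level by the Return Time

For the analysis we let the run continue after level $n$ is reached, and we pretend that the target equals $0$ there. This changes nothing up to the first visit of level $n$. When the target is selected above level $z$, it then accepts every flip.

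For $i>z$ let $h_i$ be the expected time of this free walk from level $i$ to level $i-1$. Then $h_n=1$ and

$$i\,h_i=n+(n-i)h_{i+1}\qquad(z<i<n).\tag{3}$$

Since $z\ge(n+1)/2$, downward induction gives $1\le h_i\le n$. The expected return time from $i$ to $z$ is thus $H(i)=h_{z+1}+\dots+h_i\le n^2$, with $H(z)=0$. By Markov's inequality and the Markov property, the return time exceeds $2rn^2$ with probability at most $2^{-r}$. So its second moment is $O(n^4)$.

Both agents begin by selecting the target until they observe the value $z$. By symmetry, level $\ell+1$ is reached in expected time at most $n^2$, and the climb to $z$ takes at most another $n^2$. Afterwards the agents only perform experiments. An *experiment* with a finite schedule $v$ of objectives starts and ends at level $z$, and has three parts.

1. Select a uniformly random auxiliary objective once. If the target value becomes $0$, the level is $z+1$, because $z-1>\ell$. Otherwise return to $z$ using the target and try again.
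2. Follow $v$, stopping early if the level returns to $z$.
3. Select the target until the level is $z$. The number of iterations in this part is the *result*.

Under the assumptions of either theorem some auxiliary objective accepts the step from $z$ to $z+1$. So a try in part 1 succeeds with probability at least $1/(mn)$, and it takes expected time $O(n)$. An experiment therefore takes expected time $O(|v|+mn^2)$. Repetitions of an experiment are independent.

### B. Learning the Phases One by One

*Proof of Theorem 2:* Let $N=C_1mn^7$ for a large integer constant $C_1$, and let $\tau=\lceil n\ln(4mNn^3)\rceil$. An *attempt* starts with the empty schedule $v$ and has $\ell$ rounds. In a round the agent does the following.

1. For each auxiliary objective $a$, it performs $N$ experiments with $v$ followed by a single iteration of $a$.
2. It takes an objective with the largest average result and appends to $v$ a *block* of $\tau$ iterations of that objective.

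The attempt ends with one more experiment with $v$. Attempts are repeated until the optimum is found.

Suppose that a block starts at a plateau level $i$ where its objective is helpful. Let $i'>i$ be the first level where this objective is not helpful, or $n$ if there is none. By condition 2, the level $i'$ is a strict local maximum of the objective. As in Lemma 1, the block ends exactly at $i'$, except with probability $ne^{-\tau/n}$.

An attempt executes at most $mNn^2$ blocks. So with probability at least $3/4$ it coincides with an idealized attempt in which such blocks never fail. We analyse the idealized attempt.

If the earlier rounds chose helpful objectives, then $v$ ends at a fixed level $i$. Let $i<n$ and $p=(n-i)/n$. The expected result for an objective $a$ is as follows.

- If $a$ is helpful at $i$, it is $H(i)+ph_{i+1}\ge H(i)+1/n$.
- If $a$ rejects the upward step, it is at most $H(i)$.
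- If $a$ accepts both steps, it is $H(i)+ph_{i+1}-(1-p)h_i=H(i)-1$, by (3).

By condition 2 there is no other case, and by condition 1 the first case occurs. So the round chooses a helpful objective if every average differs from its expectation by less than $1/(2n)$. By Chebyshev's inequality one average violates this with probability $O(n^6/N)$. There are at most $mn$ averages, so for large $C_1$ the total error probability is at most $1/4$.

Each correct round increases $i$, which is initially $n-\ell$. After at most $\ell$ rounds we have $i=n$, and the next experiment finds the optimum. Thus an attempt succeeds with probability at least $1/2$, and its expected length is polynomial in $n$ and $m$. ∎

### C. Competing with an Agent Designed for the Instance

The *depth* of level $z+d$ is $d$. Let $\mu_v$ be the distribution of the depth after part 2 of an experiment with $v$. For a narrow plateau the agent can measure this whole distribution.

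**Lemma 7** (Measuring a distribution)**.** *If $\ell\le\sqrt n/2$, then $\mu_v$ can be estimated with $\ell_1$-error at most $\eta$ and failure probability at most $\delta$, using a number of experiments polynomial in $n$, $1/\eta$ and $\log(1/\delta)$.*

*Proof:* For $0\le d,r\le\ell+1$ let $M(d,r)$ be the probability that the return time from depth $d$ equals $r$. The agent knows this matrix. The return time equals $d$ if no upward flip occurs, so

$$M(d,d)\ge1-\frac{1+2+\dots+\ell}n\ge\frac34 .$$

The other entries of each row sum to at most $1/4$. Hence $\|xM\|_1\ge\|x\|_1/2$ for every real row vector $x$.

The frequencies of the results $0,\dots,\ell+1$ estimate $\mu_vM$. By Hoeffding's inequality the stated number of experiments gives $\ell_1$-error at most $\eta/2$. It remains to multiply by $M^{-1}$. ∎

*Proof of Theorem 3:* First suppose that our agent knows an integer $t$ that bounds the expected runtime of some agent. Put $\varepsilon=1/(8t^2)$.

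*Every depth can be reached.* The other agent finishes within $2t$ iterations with probability at least $1/2$. Consider its last entry into the plateau. For some $s\le2t$, the following event has probability at least $1/(4t)$: iteration $s$ enters the plateau, and the optimum is reached within $2t$ further iterations without a return to $z$.

Condition on that agent's random bits and on the first $s$ iterations. On the plateau it sees only zeros, so it follows a fixed schedule. Hence some schedule of length $2t$ leads from depth 1 to depth $\ell+1$, avoiding depth 0, with probability at least $1/(4t)$.

For $1\le d\le\ell+1$ let $\pi_d(v)$ be the probability that $v$, started at depth 1, avoids depth 0 and reaches depth $d$ for the first time exactly at its end. Some prefix $v$ of the schedule just found has $\pi_d(v)\ge\varepsilon$; for $d=1$ it is the empty prefix.

The value $\pi_d(v)$ depends only on which steps the objectives accept at depths $1,\dots,d-1$. If our agent knows this, it can find by exhaustive search a schedule $v_d$ of length at most $2t$ that maximizes $\pi_d$. Then $\mu_{v_d}(d)\ge\varepsilon$.

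*Learning one more depth.* Let $\mathrm{up}_a(d)$ and $\mathrm{down}_a(d)$ be the indicators that $a$ accepts the upward and the downward step at depth $d$. Put $\mathrm{up}_a(0)=0$, since part 2 of an experiment stops at depth 0. Let $p_d$ and $q_d$ be the probabilities of an upward and a downward flip. Both are at least $1/n$ on the plateau.

Suppose that the indicators at all depths below $d\le\ell$ are known, and let $v=v_d$. For each auxiliary objective $a$ the agent estimates $\mu_v$ and $\mu_{va}$ with error $\eta=\varepsilon/(7n)$. The net probability flow from depth $j$ to depth $j+1$ in the last iteration is

$$\Phi(j)=\sum_{j'>j}\big(\mu_{va}(j')-\mu_v(j')\big)=\mu_v(j)\,p_j\,\mathrm{up}_a(j)-\mu_v(j+1)\,q_{j+1}\,\mathrm{down}_a(j+1).$$

This gives two tests.

- The quantity $\mu_v(d-1)\,p_{d-1}\,\mathrm{up}_a(d-1)-\Phi(d-1)$ is $0$ if $\mathrm{down}_a(d)=0$, and at least $\varepsilon/n$ otherwise.
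- The quantity $\Phi(d)+\mu_v(d+1)\,q_{d+1}$ is at least $\varepsilon/n$ if $\mathrm{up}_a(d)=1$. If $\mathrm{up}_a(d)=0$, then the reverse step is an improvement, so $\mathrm{down}_a(d+1)=1$ and the quantity is $0$.

Both quantities are known up to an error of $3\eta<\varepsilon/(2n)$, so the agent determines both indicators. The target needs no test, as it accepts both steps on the plateau.

After learning the depths $1,\dots,\ell$, the agent repeats the experiment with $v_{\ell+1}$. Each repetition finds the optimum with probability at least $\varepsilon$. With polynomially many experiments in total, the whole attempt fails with probability at most $1/(2t)$. Its expected length is polynomial in $n$, $m$ and $t$, whether or not its estimates and the bound $t$ are correct.

*Unknown $t$.* Make attempts with the guesses $1,2,4,\dots$. Once the guess $2^j$ is a valid bound, the attempt fails with probability at most $2^{-j-1}$. So the probability that $r$ further doublings are needed is at most $2^{-r(r+1)/2}$, while the bound on the expected length grows by a factor $2^{O(r)}$. The total expected runtime remains polynomial. ∎

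## V. CONCLUSION AND FUTURE WORK

Whether an EA+RL agent can relearn many times depends on what surrounds the plateau. Next to the local optimum of JUMP, under the conditions of Theorem 2, target values suffice to follow any number of changes in polynomial time. On NEEDLE, four bridges already force every agent to spend time exponential in the number of phases, and three objectives never do.

Several questions remain open.

- For three objectives on NEEDLE we have no superpolynomial lower bound, and we do not know whether $k^{O(\sqrt k)}$ can be replaced by a polynomial.
- For four objectives our constant $c$ is extremely small, because Lemma 5 is applied twelve times. The threshold is an asymptotic statement.
- Theorem 3 is proved only for $\ell\le\sqrt n/2$, and its agent may need exponential computation between iterations. The single gap size $\ell=n/2-1$ is not covered by any of our theorems.
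- The agents of Section IV are not Q-learning agents, and their runtime bounds have high degree. It would be useful to turn return times into a reward for a standard learning algorithm.
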